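\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ps}{P_{\mathrm{succ}}}

\begin{document}

\title{On the Success Probability of Random Network Coding with Many Sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random linear network coding over $\F_q$ for sending $h$ symbols to $N$
sinks in a delay-free acyclic network. Some coefficients may be fixed in advance,
provided that a solution still exists. Geil, Matsumoto and Thomsen bounded the
success probability from below by $\prod_v(1-s_v/q)$, where the $s_v$ are the
exponents of a leading monomial of a determinant polynomial. We show that every
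nonzero exponent can be replaced by $1$, at the price of one factor that depends
only on $h$, $N$ and $q$. For $q>N$ this factor is at least $q^{-h^2(h+1)}$, and
the failure probability is at most $(m+\frac12h^2(h+1)N\ln N)/q$, where $m$ is the
number of variables in the monomial. The earlier bound gives $mN/q$ in the worst
case. The number of randomly coded edges may be used in place of $m$. For fixed
$h$ and $q>N$ we further lower $\ln N$ to $O(\ln\ln N)$, which is optimal up to
this last factor.
\end{abstract}

\section{Introduction}

Network coding lets the nodes of a network combine the symbols they receive.
Ahlswede et al.~\cite{acly} proved that this achieves the min-cut rate in
multicast. Li et al.~\cite{lyc} proved that linear combinations suffice, and
Koetter and M\'edard~\cite{km} expressed decodability through determinants. In
random linear network coding, due to Ho et al.~\cite{ho}, the coefficients are
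drawn at random from $\F_q$. The success probability is the probability that all
sinks can decode.

We work with error-free and delay-free acyclic networks, in which one or more
sources send $h$ independent symbols to $N$ sinks. Any of the coefficients may be
fixed beforehand. Throughout we assume that the remaining ones can be chosen in
$\F_q$ so that all sinks decode.

For $q>N$, Ho et al.\ proved the lower bound $(1-N/q)^\eta$, where $\eta$ is the
number of edges with random coefficients. Geil, Matsumoto and Thomsen~\cite{gmt}
improved it to $\prod_v(1-s_v/q)$, where the $s_v$ are the exponents of a leading
monomial of a determinant polynomial; see also~\cite{gt}. Balli et al.~\cite{byz}
and Guang and Fu~\cite{gf} obtained bounds that count nodes. All these bounds
charge a coding operation about $1/q$ for each sink that it serves. In the worst
case they guarantee success only when $q$ is as large as the number of operations
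\emph{times} the number of sinks. Tauste Campo and Grant~\cite{tg} stated the bound
$(1-1/q)^\eta$, in which $N$ does not appear, but that statement is false
(Example~\ref{extg}).

We prove that for fixed $h$ the size of the network and the number of sinks
contribute separately. Let $n$ be either $\eta$ or the number of variables in a
leading monomial, and let $D=h^2(h+1)/2$. For $q>N$ the success probability is at
least
\[
 \Big(1-\frac1q\Big)^{n}\Big(\Big(1-\frac Nq\Big)N^{-N/q}\Big)^{D},
\]
and the failure probability is at most $(n+DN\ln N)/q$. Both statements follow
from Theorem~\ref{themain}, which contains the bound of~\cite{gmt} for $q>N$ as a
special case and also has a version for nodes. The gain over the earlier bounds
requires $n>D$. For $q\le N$ the success probability is still at least
$(1-1/q)^n$ times a factor independent of the size of the network, although our
factor is then much smaller (Theorem~\ref{thesmall}). Thus the statement
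of~\cite{tg} becomes true once such a factor is inserted.

The proof chooses the coefficients one at a time, each sink excluding at most one
value, as in the deterministic algorithms of~\cite{jaggi,hkm}. We move from the
sinks towards the sources, and we show that the sinks rarely exclude different
values. The closest precedent is the theorem of Langberg et al.~\cite{lsb} that a
suitably designed code needs at most $h^3N^2$ encoding nodes, however large the
network is. In our setting the network cannot be pruned and the coefficients are
arbitrary. We use the triangular criterion for linear independence~\cite{bf} and
random sampling in the manner of Clarkson and Shor~\cite{cs}.

\section{Preliminary}\label{secpre}

Let $G=(V,E)$ be a directed acyclic graph, with parallel edges allowed. Let $T$ be
the set of sinks and put $N=|T|$. We regard each of the $h$ source symbols as an
extra edge entering the source that generates it, and we write $\bar E$ for the
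enlarged edge set. A linear code is an $\bar E\times\bar E$ matrix $C$ over $\F_q$
whose $(d,e)$ entry is zero unless $d$ enters the node that $e$ leaves. The entries
with $d$ entering and $e$ leaving a node are the \emph{coefficients at} that node,
and those in column $e$ are the \emph{coefficients of} $e$. The matrix $C$ is
nilpotent, and we put
\[
 R=(I-C)^{-1}=I+C+C^2+\cdots .
\]
Let $J$ be the $h\times\bar E$ matrix that selects the rows of the extra edges.
Column $e$ of $JR$ expresses the symbol on $e$ in terms of the source symbols. The
code is a \emph{solution} if for every sink the columns of its incoming edges have
rank $h$.

For every $\bar E\times h$ matrix $K$, taking a Schur complement gives
\begin{equation}\label{eqedm}
 \det(JRK)=\pm\det\begin{pmatrix}J&0\\ I-C&K\end{pmatrix}.
\end{equation}
Hence $\det(JRK)$ is an affine function of each column of $C$. It also has degree
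at most one in $\lambda$ when $\lambda$ times a matrix of rank one is added to $C$.

Some coefficients have fixed values. The others, $X_1,\ldots,X_\mu$, are
independent and uniform in $\F_q$. We write $\Ps$ for the probability of obtaining
a solution, and $\eta$ for the number of edges that have a random coefficient. For
$t\in T$ let $B_t$ be an $\bar E\times h$ matrix with new indeterminates in the
rows of the incoming edges of $t$, and with zeros elsewhere. Put
\[
 \widetilde P=\prod_{t\in T}\det(JRB_t).
\]
Up to sign this is the product of Edmonds determinants used in~\cite{ho,gmt}. We
view it as a polynomial in $X_1,\ldots,X_\mu$ over the field generated by $\F_q$
and the new indeterminates. Let $\widehat P$ be its remainder modulo all
$X_v^q-X_v$. A point of $\F_q^\mu$ is a solution exactly when $\widehat P$ is
nonzero there. If $q>N$ then $\widehat P=\widetilde P$.

We need the footprint bound in the following form.

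\begin{proposition}\label{profoot}
Let $F$ be a nonzero polynomial over a field containing $\F_q$, of degree less
than $q$ in every variable. Let $\prod_vX_v^{s_v}$ be its leading monomial for some
monomial ordering. Then $F$ is nonzero on at least a fraction $\prod_v(1-s_v/q)$ of
the points over $\F_q$. In particular it is nonzero at some such point.
\end{proposition}

\begin{proof}
See~\cite[Cor.~4]{gmt}.
\end{proof}

The bound of Geil et al.~\cite[Th.~5]{gmt} is the case $F=\widehat P$. Our bounds
are expressed through the numbers
\[
 D=\frac{h^2(h+1)}2,\qquad
 \beta_i=\max\Big\{1,\frac{N}{\lceil i/D\rceil}\Big\},\qquad
 \Pi_n(Q)=\prod_{i=1}^n\Big(1-\frac{\beta_i}{Q}\Big)\quad(Q>N).
\]
So the sequence $\beta_1,\beta_2,\ldots$ starts with $D$ copies of $N$, continues
with $D$ copies of $N/2$ and so on, and is eventually equal to $1$.

\section{Conflicts Between Sinks}\label{secconf}

The following notion lets us treat variables, edges and nodes together. Choose a
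node, a subspace $U\subseteq\F_q^{\bar E}$ supported on its incoming edges, and a
subspace $W$ supported on its outgoing edges. The span of the matrices $uw^T$ with
$u\in U$ and $w\in W$ is called a \emph{stage} at that node. A single coefficient
is a stage of dimension one. A \emph{scheme} consists of a code $C_0$ and stages
$\St_1,\ldots,\St_n$, given by subspaces $U_j$ and $W_j$. A point
$x\in\St_1\times\cdots\times\St_n$ defines the code $C=C_0+x_1+\cdots+x_n$.

We number the stages so that their nodes appear in topological order. Several
stages may share a node. Since $G$ is acyclic, every code satisfies
\begin{equation}\label{eqacyc}
 w^TRu=0\qquad\text{for } w\in W_j,\ u\in U_i,\ i\le j .
\end{equation}

Suppose that the scheme has a solution. For each sink $t$ choose $h$ incoming edges
whose columns are independent in that solution. Let $K_t$ be the matrix that selects
these columns, and put $Z_t(x)=JRK_t$. Call $x$ \emph{good} if every $Z_t(x)$ is
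invertible. Good points exist, and they are solutions.

For the rest of this section fix a good point $x$ and vectors $u_j\in U_j$,
$w_j\in W_j$ for all $j$. We say that the sink $t$ \emph{excludes} $c\in\F_q$ at
stage $j$ if
\[
 \det Z_t(y_1,\ldots,y_{j-1},\,x_j+cu_jw_j^T,\,x_{j+1},\ldots,x_n)=0
\]
for all $y_1\in\St_1,\ldots,y_{j-1}\in\St_{j-1}$. Let $b_j$ be the number of values
that some sink excludes at stage $j$. Stage $j$ is a \emph{conflict} for
$S\subseteq T$ if two sinks of $S$ exclude different values there.

With $R$ and $Z_t$ evaluated at $x$, define columns, rows and scalars by
\[
 a_j=JRu_j,\qquad \ell_{t,j}=w_j^TRK_tZ_t^{-1},\qquad g_{ij}=w_i^TRu_j .
\]
Note that $a_j$ and $g_{ij}$ do not depend on the sink. Let $i<j$ and add
$\Delta=\lambda u_iw_i^T+\kappa u_jw_j^T$ to $C$. By~\eqref{eqacyc} this replaces
$R$ by $R+R\Delta R+R\Delta R\Delta R$, and the new matrices $Z_t'$ satisfy
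\begin{equation}\label{eqpert}
 Z_t'Z_t^{-1}=I+\lambda a_i\ell_{t,i}+\kappa(a_j+\lambda g_{ij}a_i)\ell_{t,j}.
\end{equation}
The identity $\det(I+AB)=\det(I+BA)$ reduces the determinant of this matrix to a
$2\times2$ determinant, and we obtain
\begin{equation}\label{eqdet}
 \frac{\det Z_t'}{\det Z_t}
 =(1+\lambda\ell_{t,i}a_i)(1+\kappa\ell_{t,j}a_j)
 +\lambda\kappa\,(\ell_{t,j}a_i)(g_{ij}-\ell_{t,i}a_j).
\end{equation}

\begin{lemma}\label{lemconf}
Each sink excludes at most one value at each stage. Every nonempty $S\subseteq T$
has at most $D(|S|-1)$ conflicts.
\end{lemma}

\begin{proof}
Suppose that $t$ excludes $c$ at stage $j$. Changing stage $j$ alone gives
$1+c\,\ell_{t,j}a_j=0$. So $c\ne0$ and $\ell_{t,j}a_j=-1/c$, which proves the first
claim. Taking $\lambda=1$ and $\kappa=c$ in~\eqref{eqdet} now gives
\begin{equation}\label{eqkey}
 (\ell_{t,j}a_i)(g_{ij}-\ell_{t,i}a_j)=0\qquad\text{for all } i<j .
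\end{equation}

Fix $t_0\in S$. To each stage $i$ attach the vector $z_i$ with the $D(|S|-1)$
coordinates
\[
 (a_i)_r\,(a_i)_{r'}\,(\ell_{t,i}-\ell_{t_0,i})_p,\qquad
 1\le r\le r'\le h,\quad 1\le p\le h,\quad t\in S\setminus\{t_0\}.
\]
Let $j$ be a conflict, at which $t,t'\in S$ exclude $c\ne c'$. There is a linear
functional $\Lambda_j$ such that for all $i$
\[
 \Lambda_j(z_i)=(\ell_{t,j}a_i)\,(\ell_{t',j}a_i)\,
 \big((\ell_{t,i}-\ell_{t',i})a_j\big).
\]
Indeed, the product of the first two factors is a quadratic form in $a_i$, and the
third factor is linear in $\ell_{t,i}-\ell_{t_0,i}$ and $\ell_{t',i}-\ell_{t_0,i}$.

Let $i<j$. If the first two factors are nonzero, then~\eqref{eqkey} for $t$ and
$t'$ gives $\ell_{t,i}a_j=g_{ij}=\ell_{t',i}a_j$, so the third factor is zero.
Hence $\Lambda_j(z_i)=0$ for all $i<j$. On the other hand
\[
 \Lambda_j(z_j)=\frac1{cc'}\Big(\frac1{c'}-\frac1c\Big)\ne0 .
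\]
Therefore the vectors $z_j$ attached to the conflicts are linearly independent.
\end{proof}

In particular $b_j\le N$. For each $j$ with $b_j\ge2$ fix a set $T_j$ of $b_j$
sinks that exclude pairwise different values at stage $j$. Then $j$ is a conflict
for every $S$ with $|S\cap T_j|\ge2$. To control the sizes of the $b_j$ we apply
Lemma~\ref{lemconf} to random sets $S$.

\begin{lemma}\label{lemmaj}
For every increasing convex function $\psi$ on $[0,N]$,
\[
 \sum_{j=1}^n\psi(b_j)\le\sum_{i=1}^n\psi(\beta_i).
\]
\end{lemma}

\begin{proof}
Order the sinks uniformly at random. If $b_j\ge2$, let $k_j$ be the number of sinks
that come before the second member of $T_j$. Then $k_j$ takes the value $k$ with
probability $k\binom{N-k-1}{b_j-2}\big/\binom N{b_j}$, so
\[
 \Ex\Big[\frac N{k_j}\Big]
 =N\binom N{b_j}^{-1}\sum_{k=1}^{N-1}\binom{N-k-1}{b_j-2}
 =N\binom N{b_j}^{-1}\binom{N-1}{b_j-1}=b_j .
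\]
If $b_j\le1$, put $k_j=N$. In both cases $\psi(b_j)\le\Ex[\psi(N/k_j)]$, by
Jensen's inequality or by monotonicity.

Let $k<N$. A stage with $k_j\le k$ is a conflict for the first $k+1$ sinks, so
there are at most $Dk$ such stages. Hence the $i$-th smallest of $k_1,\ldots,k_n$
is at least $\min\{N,\lceil i/D\rceil\}$. Thus
$\sum_j\psi(N/k_j)\le\sum_i\psi(\beta_i)$ for every ordering, and we take
expectations.
\end{proof}

For fixed $h$ and large $N$ we can say more. We use the theorem of Janzer and
Sudakov~\cite[Th.~1.2]{js}: for every $k$ there is a constant $c(k)$ such that a
graph on $p$ vertices with average degree at least $c(k)\log\log p$ has a nonempty
$k$-regular subgraph. We only need it for $p\ge16$.

\begin{lemma}\label{lemloglog}
There is a constant $c_h\ge1$, depending only on $h$, such that for $N\ge16$
\[
 \sum_{j:\,b_j\ge2}b_j\le c_hN\ln\ln N .
\]
\end{lemma}

\begin{proof}
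Form a bipartite graph on the sinks and the stages with $b_j\ge2$, by joining $j$
to the members of $T_j$. The sum counts its edges. By Lemma~\ref{lemconf} the graph
has at most $(D+1)N$ vertices. So it suffices to show that it has no $k$-regular
subgraph for $k=6D$.

Such a subgraph would have the same number $r$ of sinks and of stages. Put each of
its sinks into $S$ independently with probability $1/k$. Each of its stages is then
a conflict for $S$ with probability at least
\[
 \binom k2\frac1{k^2}\Big(1-\frac1k\Big)^{k-2}
 =\frac12\Big(1-\frac1k\Big)^{k-1}>\frac16 .
\]
But by Lemma~\ref{lemconf} the expected number of conflicts is at most $Dr/k=r/6$,
a contradiction.
\end{proof}

\section{Estimation of the Success Probability}\label{secmain}

Consider a scheme that has a solution. For a good point $x$ let $\rho_j(x)$ be the
fraction of those $z\in\St_j$ for which $(z,x_{j+1},\ldots,x_n)$ extends to a good
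point. Draw $x_n,x_{n-1},\ldots,x_1$ in this order, each uniformly among the values
that still allow an extension to a good point. This produces each good point $x$
with probability $\prod_j(\rho_j(x)|\St_j|)^{-1}$. Consequently
\begin{equation}\label{eqsample}
 \text{the fraction of good points equals }\ \Ex\Big[\prod_{j=1}^n\rho_j(x)\Big],
\end{equation}
where the expectation refers to this way of drawing $x$.

\begin{proposition}\label{proscheme}
Consider a scheme with $n$ stages that has a solution. Let $Q=q-2$; if every stage
has dimension at most one, $Q=q$ is allowed as well. If $Q>N$, then the fraction of
points that are solutions is at least $\Pi_n(Q)$. If also $N\ge16$, then it is at
least $(1-1/Q)^n(1-N/Q)^{c_h\ln\ln N}$.
\end{proposition}

\begin{proof}
Draw $x$ as above. Given $x_{j+1},\ldots,x_n$, let $\Phi$ be the set of $z\in\St_j$
for which some function $\det Z_t(\,\cdot\,,z,x_{j+1},\ldots,x_n)$ vanishes
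identically. No $z\in\Phi$ extends to a good point. Now let $z\notin\Phi$. Choose
in each stage a basis of matrices of rank one. In the corresponding coordinates the
$N$ functions are nonzero polynomials of degree at most one in each variable,
by~\eqref{eqedm}. Since $q>N$, Proposition~\ref{profoot} applies to their product,
so $z$ extends to a good point. Thus $\Phi$ has density $\phi=1-\rho_j(x)$.
Moreover $x_j$ is uniform outside $\Phi$, and $b_j$ is the number of $c\ne0$ with
$x_j+cu_jw_j^T\in\Phi$.

We choose the vectors $u_j,w_j$ so that
\begin{equation}\label{eqphi}
 \Ex[\,b_j\mid x_{j+1},\ldots,x_n]\ge Q\phi .
\end{equation}
If $Q=q$, let $u_jw_j^T$ span $\St_j$. Then $b_j=q\phi$. If $Q=q-2$, draw
$u_j\in U_j$ and $w_j\in W_j$ uniformly and independently of everything else. A
nontrivial additive character of $\St_j$ is a nontrivial character of $\F_q$
composed with a nonzero linear functional. This functional induces a bilinear form
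of some rank $r\ge1$ on $U_j\times W_j$. So the character has mean $q^{-r}\le1/q$
at $u_jw_j^T$. For uniform $z\in\St_j$, Parseval's identity then gives
\[
 \Pr[z\in\Phi,\ z+u_jw_j^T\in\Phi]\le\phi^2+\phi(1-\phi)/q .
\]
Since $z+u_jw_j^T$ is uniform, it follows that
$\Pr[z+u_jw_j^T\in\Phi\mid z\notin\Phi]\ge(1-1/q)\phi$. For $c\ne0$ the matrix
$cu_jw_j^T$ has the same distribution as $u_jw_j^T$. Hence the left side
of~\eqref{eqphi} is at least $(q-1)(1-1/q)\phi\ge(q-2)\phi$.

The function $\psi(b)=-\ln(1-b/Q)$ is increasing and convex on $[0,N]$.
By~\eqref{eqphi} and two applications of Jensen's inequality,
\[
 -\ln\Ex\Big[\prod_j\rho_j(x)\Big]\le\sum_j\Ex[-\ln\rho_j(x)]
 \le\Ex\Big[\sum_j\psi(b_j)\Big].
\]
The first claim now follows from~\eqref{eqsample} and Lemma~\ref{lemmaj}. For the
second claim use $\psi(b_j)\le\psi(1)$ when $b_j\le1$, use
$\psi(b_j)\le b_j\psi(N)/N$ when $b_j\ge2$, and apply Lemma~\ref{lemloglog}.
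\end{proof}

\begin{theorem}\label{themain}
In the model of Section~\ref{secpre}, assume that $q>N$ and that a solution with
the prescribed fixed coefficients exists.
\begin{enumerate}[label=(\roman*)]
\item Let $X_1^{s_1}\cdots X_\mu^{s_\mu}$ be the leading monomial of $\widehat P$
for any monomial ordering. For every $H\subseteq\{1,\ldots,\mu\}$,
\[
 \Ps\ge\Pi_{|H|}(q)\prod_{v\notin H}\Big(1-\frac{s_v}q\Big).
\]
In particular $\Ps\ge\Pi_m(q)$, where $m$ is the number of nonzero $s_v$.
\item $\Ps\ge\Pi_\eta(q)$.
\item If $q>N+2$ and the random coefficients are exactly the coefficients at some
$\nu$ nodes, then $\Ps\ge\Pi_\nu(q-2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) View $\widehat P$ as a polynomial in the variables indexed by $H$, and let $F$
be the coefficient of $\prod_{v\in H}X_v^{s_v}$. The leading monomial of $F$ is
$\prod_{v\notin H}X_v^{s_v}$. By Proposition~\ref{profoot}, the values of the
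variables outside $H$ make $F$ nonzero with probability at least
$\prod_{v\notin H}(1-s_v/q)$. Fix such values. Then $\widehat P$ becomes a nonzero
polynomial of degree less than $q$ in each remaining variable, so a solution with
these values exists. The variables in $H$ are stages of dimension one, and
Proposition~\ref{proscheme} applies with $Q=q$.

(ii) Let $\xi_j$ be the vector of random coefficients of the $j$-th edge that has
any. Choose the matrices $K_t$ from some solution. The nonzero polynomial
$f_t=\det(JRK_t)$ is affine in each $\xi_j$. So $f_t=\sum_Af_{t,A}$, where $A$ runs
over the subsets of $\{1,\ldots,\eta\}$ and $f_{t,A}$ is a multilinear form in the
vectors $\xi_j$, $j\in A$. Choose $A_t$ maximal under inclusion with
$f_{t,A_t}\ne0$. As $q>N$, there is $u=(u_1,\ldots,u_\eta)$ over $\F_q$ with
$f_{t,A_t}(u)\ne0$ for all $t$.

Fix any $\xi=(\xi_1,\ldots,\xi_\eta)$. By maximality, the coefficient of
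$\prod_{j\in A_t}y_j$ in $f_t(\xi_1+y_1u_1,\ldots,\xi_\eta+y_\eta u_\eta)$ is
$f_{t,A_t}(u)\ne0$. Using $q>N$ again, some $y\in\F_q^\eta$ gives a solution. The
codes $(\xi_j+y_ju_j)_j$ form a scheme with $\eta$ stages of dimension at most one.
So at least a fraction $\Pi_\eta(q)$ of all $y$ give solutions. If $\xi$ and $y$
are independent and uniform, then $(\xi_j+y_ju_j)_j$ is uniform, and the claim
follows.

(iii) The coefficients at one node form a stage. Apply
Proposition~\ref{proscheme} with $Q=q-2$.
\end{proof}

\begin{corollary}\label{cormain}
Under the assumptions of Theorem~\ref{themain} let $n=\min\{m,\eta\}$. Then
\begin{align}
 \Ps&\ge\Big(1-\frac1q\Big)^n\Big(\Big(1-\frac Nq\Big)N^{-N/q}\Big)^D
 \ge q^{-2D}\Big(1-\frac1q\Big)^n,\label{eqrate}\\
 \Ps&\ge1-\frac{n+DN\ln N}q .\label{eqadd}
\end{align}
If $N\ge16$, then also
\begin{equation}\label{eqll}
 \Ps\ge\Big(1-\frac1q\Big)^n\Big(1-\frac Nq\Big)^{c_h\ln\ln N}
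 \ge1-\frac{n+c_hN\ln\ln N}q .
\end{equation}
In the situation of Theorem~\ref{themain}(iii) the same bounds hold with $\nu$ and
$q-2$ in place of $n$ and $q$.
\end{corollary}

\begin{proof}
Put $\theta=N/q$. Then $\Pi_n(q)\ge(1-1/q)^n\prod_{k=1}^N(1-\theta/k)^D$.
Bernoulli's inequality gives
$\prod_{k=2}^N(1-\theta/k)\ge\prod_{k=2}^N(1-1/k)^\theta=N^{-\theta}$. Both
$1-\theta$ and $N^{-\theta}$ are at least $1/q$. This proves~\eqref{eqrate}.
For~\eqref{eqadd} combine $\Pi_n(q)\ge1-\sum_{i\le n}\beta_i/q$ with
\[
 \sum_{i=1}^n(\beta_i-1)\le D\sum_{k=1}^N\Big(\frac Nk-1\Big)\le DN\ln N .
\]
To get~\eqref{eqll}, use the second bound of Proposition~\ref{proscheme} in the
proof of Theorem~\ref{themain}, and then Bernoulli's inequality. The argument for
nodes is the same.
\end{proof}

\section{Small Fields}\label{secsmall}

The bound of~\cite{gmt} is valid for $q\le N$ too, as long as a solution exists.
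In this range a value can fail to extend to a solution although no single sink
excludes it, so Lemma~\ref{lemconf} no longer suffices. The next lemma takes its
place.

\begin{lemma}\label{lemsmall}
Let $q$ be arbitrary, and let $x$ be a good point of a scheme whose stages have
dimension one. Then $\rho_j(x)<1-1/q$ holds for at most $2N(q^h-1)/(q-1)$ stages.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}\label{thesmall}
Let $q$ be any prime power for which a solution with the prescribed fixed
coefficients exists. Let $m$ be the number of variables in the leading monomial of
$\widehat P$, for any monomial ordering. Then
\[
 \Ps\ge(q-1)^{-2N\frac{q^h-1}{q-1}}\Big(1-\frac1q\Big)^m
 \quad\text{and}\quad
 \Ps\ge q^{-hq^{h(h+N)}}\Big(1-\frac1q\Big)^\eta .
\]
\end{theorem}

\begin{proof}
Let $H$ index the variables in the leading monomial. The polynomial $F$ in the
proof of Theorem~\ref{themain}(i) then has leading monomial $1$, so it is a nonzero
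constant. Hence every choice of the other variables leaves a scheme with $m$ stages
of dimension one that has a solution. In this scheme $\rho_j(x)\ge1/q$ for all $j$
and all good $x$. The first bound follows from~\eqref{eqsample} and
Lemma~\ref{lemsmall}.

For the second bound let the random coefficients of each edge form one stage, and
let $w_j$ be the unit vector of that edge. Fix a good point $x$. A change $uw_j^T$
with $JRu=0$ leaves all $Z_t$ unchanged, so $\rho_j(x)\ge q^{-h}$. Define the
\emph{type} of stage $j$ to be the subspace $JRU_j\subseteq\F_q^h$ together with
the rows $\ell_{t,j}$, $t\in T$. There are at most $q^{h(h+N)}$ types.

Suppose that stages $i<j$ have the same type. At least a fraction $1-1/q$ of all
$u_j\in U_j$ satisfy $g_{ij}=w_i^TRu_j\ne-1$. For each of these we can choose
$u_i\in U_i$ with $a_i=-a_j/(1+g_{ij})$. Then~\eqref{eqpert} with
$\lambda=\kappa=1$ gives $Z_t'=Z_t$ for all $t$. So $\rho_j(x)\ge1-1/q$ unless $j$
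is the first stage of its type, and we apply~\eqref{eqsample}.
\end{proof}

\section{The Earlier Bounds}

Let $q>N$. The bound of Geil et al.\ is the case $H=\emptyset$ of
Theorem~\ref{themain}(i). It is at most $\exp(-\sum_vs_v/q)$, and $\sum_vs_v$ can
equal $mN$ for every monomial ordering (Example~\ref{exsharp}). It then guarantees
success probability $1/2$ only for $q>mN$. By~\eqref{eqadd}, every $q>N$ with
$q\ge2(m+DN\ln N)$ suffices.

The bound $(1-N/q)^\eta$ of Ho et al.~\cite[Th.~2]{ho} follows from
Theorem~\ref{themain}(ii), because $\beta_i\le N$. The two bounds agree for
$\eta\le D$, and ours is strictly larger when $\eta>D$ and $N\ge2$. Evaluating it
requires only $h$, $N$, $\eta$ and $q$.

Guang and Fu~\cite[Th.~8]{gf}, refining~\cite{byz}, treat a single source and
$\nu-1$ internal nodes, with all coefficients random. Their bound is
\[
 (1-\alpha)^N(1-N\alpha)^{\nu-1},\qquad \alpha=1-\prod_{i=1}^h(1-q^{-i}).
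\]
For large $q$ it estimates the failure probability by about $\nu N/q$. They state
that the coefficient $\nu N$ is attained when the rate is
unrestricted~\cite[Th.~10]{gf}. Theorem~\ref{themain}(iii) replaces this
coefficient by $\sum_{i\le\nu}\beta_i\le\nu+DN\ln N$. The new coefficient
$\sum_{i\le\nu}\beta_i$ is strictly smaller than $\nu N$ whenever $\nu>D$ and
$N\ge2$.

\section{Examples}

Table~\ref{tab} illustrates the size of the gain. The examples after it show how
much room is left for further improvement.

\begin{table}[ht]
\centering
\caption{Lower bounds on $\Ps$ for $h=2$, $N=20$, $\eta=1000$, rounded}
\label{tab}
\begin{tabular}{r cccc}
\toprule
$q$ & $2^8$ & $2^{10}$ & $2^{12}$ & $2^{14}$\\
\midrule
First bound in~\eqref{eqrate} & $0.0030$ & $0.24$ & $0.70$ & $0.91$\\
$(1-N/q)^\eta$ & $4.7\times10^{-36}$ & $2.7\times10^{-9}$ & $0.0075$ & $0.29$\\
\bottomrule
\end{tabular}
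\end{table}

\begin{example}\label{extg}
Let $h=2$ and $q\ge3$. The source has four outgoing edges with random coefficients.
Their symbols are forwarded to six sinks, one for each pair of edges. The code is a
solution exactly when the four coding vectors are pairwise independent. So $\eta=4$
and
\[
 \Ps=\frac{(q+1)q(q-1)(q-2)}{q^4}\Big(1-\frac1q\Big)^4<\Big(1-\frac1q\Big)^\eta .
\]
Hence~\cite[Th.~1]{tg} does not hold as stated.
\end{example}

\begin{example}\label{exsharp}
Let $n\ge h$ and $q>N$, and choose distinct $c_t\in\F_q$ for $t\in T$. Send the
first source symbol along a path with random coefficients $X_{h+1},\ldots,X_n$, and
call the result $Y_1$. Let $Y_2,\ldots,Y_h$ be the other source symbols. For
$i\le h$ one edge with a random coefficient carries $X_iY_i$. Nodes with fixed
coefficients form $X_iY_i-c_tY_i$ and send it to sink $t$. The determinant of this
sink is $\prod_{i\le h}(X_i-c_t)\prod_{v>h}X_v$. So every leading monomial is
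$(X_1\cdots X_n)^N$, and $m=\eta=n$. The bounds of~\cite{ho} and~\cite{gmt} both
equal $(1-N/q)^n$, whereas
\[
 \Ps=\Big(1-\frac1q\Big)^{n-h}\Big(1-\frac Nq\Big)^h .
\]
Thus the base $1-1/q$ in~\eqref{eqrate} cannot be increased. For $q=N+1$ the loss
against $(1-1/q)^n$ is the factor $(q-1)^{-h}$, so a power of $q$ must be lost
in~\eqref{eqrate}. Finally $q(1-\Ps)\to n+h(N-1)$ as $q\to\infty$. For fixed $h$
the estimate~\eqref{eqll} of the failure probability is therefore optimal up to a
factor $O(\ln\ln N)$ in the term involving $N$.
\end{example}

\begin{example}\label{exh}
Let $Y_{i,i}$ be the $i$-th source symbol. For $1\le i<k\le h$ form
\[
 Y_{i,k}=Y_{i+1,k}+X_{ik}(Y_{i,k-1}-Y_{i+1,k}),
\]
using one edge with the random coefficient $X_{ik}$ and otherwise fixed
coefficients. One sink receives $Y_{1,h},\ldots,Y_{h,h}$, and a second sink
receives $Y_{1,1},\ldots,Y_{1,h}$. Both transfer matrices are triangular, with
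determinants $\prod X_{ik}$ and $\prod(1-X_{ik})$. So for $q>2$ we have
$m=\eta=\binom h2$ and $\Ps=(1-2/q)^{\binom h2}$. Hence $D$ cannot be replaced by
a positive integer below $\binom h2$ in Theorem~\ref{themain}.
\end{example}

We do not determine the best value of $D$ between $\binom h2$ and $h^2(h+1)/2$, and
we leave open whether the factor $\ln\ln N$ in~\eqref{eqll} can be removed.

\appendix

\section{Proof of Lemma~\ref{lemsmall}}

We use a degree argument in the spirit of Alon and F\"uredi~\cite{af}. The
\emph{degree} of an $\F_q$-valued function on a finite $\F_q$-vector space is the
least total degree of a polynomial representing it. It does not depend on the
choice of affine coordinates. It is attained by the reduced representative, which
has degree less than $q$ in each variable.

\begin{lemma}\label{lemdeg}
Let $L$ be a finite $\F_q$-vector space, let $z$ be a nonzero linear form on $L$
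with kernel $L'$, and let $\sigma$ be an affine function on $L$ with $\sigma(0)=1$.
Let $c,c'\in\F_q$ be distinct and nonzero. Suppose that $f\colon L\to\F_q$
satisfies $f(0)\ne0$ and vanishes wherever $\sigma(z-c\sigma)(z-c'\sigma)$
vanishes. Then some function on $L'$ of degree at most $\deg f-2$ has the same
zeros as $f|_{L'}$.
\end{lemma}

\begin{proof}
First let $\sigma$ be constant on $L'$. Then $\sigma$, $z-c\sigma$ and $z-c'\sigma$
are pairwise linearly independent affine functions of $z$, and none vanishes at
$z=0$. At most one of them is constant. So $f$ vanishes on two hyperplanes $z=r$
and $z=r'$ with $r,r'$ distinct and nonzero. In coordinates that include $z$, its
reduced representative is divisible by $(z-r)(z-r')$. Hence $f|_{L'}$ itself has
degree at most $\deg f-2$.

Otherwise $\sigma$ and $\tau=z-c\sigma$ can be completed by further functions
$\omega$ to affine coordinates on $L$. The subspace $L'$ is given by
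$\tau=-c\sigma$. Define $f^*$ on $L'$ to be $f/\sigma^2$ where $\sigma\ne0$, and
$0$ where $\sigma=0$. It has the same zeros as $f|_{L'}$. Write the reduced
representative of $f$ as $\sum_\alpha f_\alpha(\sigma,\tau)\omega^\alpha$. Then
$f^*=\sum_\alpha f_\alpha^*(\sigma)\omega^\alpha$, where $f_\alpha^*$ arises from
$f_\alpha$ by the same rule. It remains to show that
$\deg f_\alpha^*\le\deg f_\alpha-2$ whenever $f_\alpha\ne0$.

This is clear if $\deg f_\alpha\ge q+1$, because $\deg f_\alpha^*\le q-1$. So let
$\deg f_\alpha\le q$. The polynomial $f_\alpha$ vanishes on the three lines
$\sigma=0$, $\tau=0$ and $\tau=(c'-c)\sigma$. Since it is reduced,
$f_\alpha=\sigma\tau g$ with $\deg g=\deg f_\alpha-2\le q-2$. The polynomial
$g(\sigma,(c'-c)\sigma)$ has $q-1$ roots, so it is zero, and $g(0,0)=0$. Therefore
$f_\alpha^*(\sigma)=-c\,g(\sigma,-c\sigma)$ for all $\sigma\in\F_q$, including
$\sigma=0$. This gives the required degree.
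\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemsmall}]
Let $u_jw_j^T$ span $\St_j$, and use the notation of Section~\ref{secconf}. Call
$j$ \emph{critical} if $\rho_j(x)<1-1/q$. If $a_j=0$, then changing $x_j$ alone
affects no $Z_t$, so $j$ is not critical. The space $\F_q^h$ has $(q^h-1)/(q-1)$
subspaces of dimension one. It therefore suffices to show that at most $2N$
critical stages have $a_j$ proportional to a given $a\ne0$.

Rename these stages $1,\ldots,M$, keeping their order, and leave all other stages
as they are in $x$. Rescale the $u_j$ so that $a_j=a$. For each $j\le M$ there are
distinct nonzero $c_j,c_j'$ such that no good point has the entry
$x_j+c_ju_jw_j^T$ or $x_j+c_j'u_jw_j^T$ at stage $j$ and agrees with $x$ at all
later stages.

For $\xi\in\F_q^M$ put
\[
 \sigma_j(\xi)=1+\sum_{i<j}g_{ij}\xi_i,\qquad F=\sigma_1\cdots\sigma_M .
\]
Suppose that $F(\xi)\ne0$. Put $y_j=\xi_j/\sigma_j(\xi)$ and add
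$\Delta=\sum_jy_ju_jw_j^T$ to $C$. The new inverse $R'$ satisfies
$R'=R+R'\Delta R$. So~\eqref{eqacyc} gives
$JR'u_j=a+\sum_{i<j}y_ig_{ij}JR'u_i$, and by induction $JR'u_j=\sigma_j(\xi)a$. It
follows that
\[
 Z_t'Z_t^{-1}=I+a\sum_j\xi_j\ell_{t,j},\qquad
 \frac{\det Z_t'}{\det Z_t}=1+\sum_j\xi_j\,\ell_{t,j}a .
\]
Let $L$ be the subspace of $\F_q^M$ defined by $\sum_j\xi_j\,\ell_{t,j}a=0$ for all
$t\in T$. Then $\dim L\ge M-N$, and every $\xi\in L$ with $F(\xi)\ne0$ yields a
good point.

Let $L_j=\{\xi\in L:\xi_i=0\text{ for all }i>j\}$. If $\xi\in L_j$ and
$F(\xi)\ne0$, the resulting good point agrees with $x$ after stage $j$. So
$y_j\notin\{c_j,c_j'\}$. In other words, on $L_j$ the function $F$ vanishes
wherever $\sigma_j(\xi_j-c_j\sigma_j)(\xi_j-c_j'\sigma_j)$ vanishes.

Let $d_j$ be the least degree of a function on $L_j$ with the same zeros as
$F|_{L_j}$. Such a function is nonzero at $0$, since $F(0)=1$. We have $d_M\le M$,
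$d_0=0$ and $d_{j-1}\le d_j$. If $L_{j-1}\ne L_j$, then Lemma~\ref{lemdeg} with
$z=\xi_j$ and $\sigma=\sigma_j$ gives $d_{j-1}\le d_j-2$. This happens for exactly
$\dim L$ indices $j$. Hence $0\le M-2(M-N)$, that is, $M\le2N$.
\end{proof}

\end{document}
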